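# Counting the Candidates for the Novel Class in Semiparametric Open-Set Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-set label shift, the test population mixes $K$ known classes with one novel class. Liu et al. (2025) model the classes as exponential tilts of an unspecified baseline along a $q$-dimensional basis, and state that this identifies the class proportions. We show that the statement fails for every $q\ge2$ and $K\ge1$, even under all their regularity conditions, and we determine how badly it can fail.

Suppose that the covariates have a positive continuous density on a connected open set, the basis is locally Lipschitz, and the class densities are linearly independent. Then at most $M=\binom{q+K}{K}-K$ parameter values generate the same data distribution. One softplus layer attains $M$ when $K\le2$, and attains $(1-o(1))M$ as $q+K\to\infty$. For ReLU embeddings we find the maximum to within one, and it never exceeds $2^K-K$. The failures are confined to a null set of slopes and do not occur for polynomial bases.

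For a bounded basis and a compact parameter set, $N$ observations locate the candidates to within order $N^{-1/(2M)}$. This exponent is optimal when $K=1$. We also give regular examples in which the empirical likelihood interval has arbitrarily small asymptotic coverage.

## 1 Introduction

### 1.1 The Identification Problem

The training data contain $n_k$ independent observations from the density $f_k$, for $k=0,\dots,K-1$. The test data contain $m$ independent unlabeled observations from $\sum_{k=0}^K\pi_kf_k$, where class $K$ is novel. Put $n=\sum_kn_k$ and $N=n+m$.

Liu et al. (2025) use the density ratio model (DRM) of Anderson (1979):

$$
f_k=f_0\,e_{\gamma_k},\qquad e_\gamma(x)=\exp\{\alpha+\beta^\top\phi(x)\},\qquad \gamma=(\alpha,\beta),\qquad \gamma_0=0. \tag{1}
$$

The basis $\phi$ is known and takes values in $\mathbb R^q$, while $f_0$ is unspecified. They suggest three kinds of basis: the covariates, polynomials in the covariates, and neural network embeddings.

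Their Lemma 1 states that the model is identifiable if the slopes $\beta_k$ are distinct, $\pi_K>0$, and $\phi_e=(1,\phi^\top)^\top$ has a nonsingular second moment matrix. Their root-$N$ theory, chi-squared intervals and classifier all require this identifiability.

The stated conditions are not enough. Let $K=1$, let $f_0$ be uniform on $(0,1)$, and take $\phi(x)=(\log(1+2x),\log(1+x))^\top$. Then

$$
\frac{3+2x}{4}=\frac12+\frac12\cdot\frac{1+2x}{2}=\frac14+\frac34\cdot\frac{2(1+x)}{3}.
$$

Both decompositions obey (1), so the novel proportion may be $1/2$ or $3/4$. We ask how many such decompositions can coexist, and what inference remains possible.

### 1.2 Challenges and Related Work

Without a model, the novel class is usually identified through irreducibility (Blanchard et al., 2010) or separability (Garg et al., 2022). Empirical likelihood for mixture proportions under a DRM goes back to Qin (1999). Identifiability in neighboring density ratio models is studied by Zhang et al. (2026) and in arXiv:2612.47769.

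For finite mixtures, identifiability amounts to linear independence of the component family (Yakowitz and Spragins, 1968). It holds for exponential families whose statistic has an open set in its support (Barndorff-Nielsen, 1965), and it fails for beta mixtures (Ahmad and Al-Hussaini, 1982). That tilts can be linearly dependent is therefore classical. These results do not count the competing decompositions. Slow rates caused by relations among derivatives are also known, notably for gamma mixtures (Ho and Nguyen, 2016). Our Theorem 4 takes the gamma relation to higher order.

The counting problem is transcendental in $\beta$. For a covariate with $q+K+1$ values it is a fewnomial system (Khovanskii, 1991), with at most $\frac{e^2+3}{4}2^{\binom K2}q^K$ nondegenerate solutions (Bihan and Sottile, 2007). For a continuous covariate, differentiation makes the equations algebraic. Bombieri et al. (2001) and Evertse and Zannier (2008) combined differentiation with Bézout's theorem to study equations over function fields.

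We differentiate only once and retain the mixture coefficients as unknowns. The resulting equations are bilinear, like the rectangular eigenvalue problems of Heine–Stieltjes theory (Shapiro and Shapiro, 2009). We know of no earlier bound on the size of the identified set in model (1).

### 1.3 Our Contributions and Overview

The upper bounds below require a positive continuous covariate density on a connected open set, a locally Lipschitz basis, and linearly independent classes.

1. The identified set has at most $M=\binom{q+K}{K}-K$ elements. For piecewise affine bases it has at most $2^K-K$. It is a single point for polynomial bases, and for almost every choice of slopes.

2. One-layer networks show that the general bound is exact for $K\le2$ and asymptotically exact as $q+K\to\infty$. They also determine the piecewise affine maximum to within one. Every parameter we construct for this purpose meets all the conditions of Liu et al.

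3. The same number $M$ controls estimation when the information matrix is singular. For bounded bases and compact parameter sets, the error is at most of order $N^{-1/(2M)}$. For $q\ge2$, an identifiable model can force error of order $N^{-1/\{2(q+K-1)\}}$. The two rates agree in positive-unlabeled learning, where $K=1$.

4. For $K=1$, under all the conditions of Liu et al., their interval can have asymptotic coverage arbitrarily close to zero. The worst-case excess error of every classifier can be arbitrarily close to $1/2$.

Section 2 treats identifiability and Section 3 treats rates. Section 4 concerns empirical likelihood and classification, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The Identified Set under the Density Ratio Model

### 2.1 Upper Bounds

Write $\theta=(\gamma_1,\dots,\gamma_K,\pi_1,\dots,\pi_K)$ and $r_\theta=\sum_{k=0}^K\pi_ke_{\gamma_k}$. A superscript $o$ marks true values, and $\mathbb E_0$ denotes expectation under $f_0$. Our first assumption collects Assumptions 1 and 2 of Liu et al.

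**Assumption 1.** The fractions $c_k=n_k/N$ and $c=m/N$ are positive constants. The slopes $\beta_0=0,\beta_1,\dots,\beta_K$ are distinct, $\pi_K>0$, and $\mathbb E_0(\phi_e\phi_e^\top)$ is finite and positive definite.

**Assumption 2.** The density $f_0$ is concentrated on a connected open set $\Omega\subset\mathbb R^d$, where it is positive and continuous. The basis $\phi$ is locally Lipschitz on $\Omega$.

**Assumption 3.** The densities $f_0,\dots,f_K$ are linearly independent.

The *identified set* $\Theta_I$ consists of all parameters that satisfy Assumption 1 and generate the true data distribution.

Neither added assumption can be omitted from a finiteness theorem. If the known class is Bernoulli$(1/4)$ and the test law is Bernoulli$(1/2)$, then every Bernoulli$(s)$ with $1/2<s<1$ is a possible novel class. If Assumption 3 fails and all weights are positive, the weights can be moved along a linear relation.

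The training law determines $f_0$ and $\gamma_1,\dots,\gamma_{K-1}$. Any candidate for $e_{\gamma_K}$ must therefore lie in

$$
V=\operatorname{span}\{e_{\gamma_0^o},\dots,e_{\gamma_K^o}\}.
$$

For any space $V$ of functions on $\Omega$, let $E(V)=\{\beta\in\mathbb R^q:e^{\beta^\top\phi}\in V\}$. The following lemma is our main tool.

**Lemma 1.** *Let $\Omega$ be open and connected. Let $\phi$ be locally Lipschitz, with $1,\phi_1,\dots,\phi_q$ linearly independent on $\Omega$. Let $V$ be any $(K+1)$-dimensional space of locally Lipschitz functions on $\Omega$. Then $E(V)$ is finite, and there are positive integers $\mu(\beta)$ and a compact set $\Omega_0\subset\Omega$ with the following two properties. First,*

$$
\sum_{\beta\in E(V)}\mu(\beta)\le\binom{q+K}{K}. \tag{2}
$$

*Second, if $\gamma^*=(\alpha^*,\beta^*)$ and $\beta^*\in E(V)$, then for some constant $C$,*

$$
\|\beta-\beta^*\|^{\mu(\beta^*)}\le C\int_{\Omega_0}|y-e_\gamma|\,dx \tag{3}
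$$

*for all $\gamma=(\alpha,\beta)$ near $\gamma^*$ and all $y\in V$ near $e_{\gamma^*}$.*

Define

$$
M(q,K)=\binom{q+K}{K}-K,\qquad
\Pi(q,K)=\max\Big\{\prod_{j=1}^q(k_j+1):k_j\in\mathbb Z_{\ge0},\ \sum_jk_j\le K\Big\}.
$$

Thus $\Pi(q,K)\le2^K$, with equality when $q\ge K$. We call $\phi$ *piecewise affine* if $\Omega$ is covered, up to a null set, by open sets on each of which $\phi$ is affine. This includes ReLU networks of any depth.

**Theorem 1.** *Under Assumptions 1–3:*

*(i) $|\Theta_I|\le M(q,K)$.*

*(ii) If $\phi$ is real analytic and its Jacobian has maximal rank $\rho$, then $|\Theta_I|\le M(q-\rho+1,K)$.*

*(iii) If $\phi$ is piecewise affine, then $|\Theta_I|\le\Pi(q,K)-K$.*

Since $M(1,K)=1$, part (ii) recovers classical identifiability at full rank. The next result gives two further cases in which the conclusion of Liu et al.'s lemma is correct. The first is a direct consequence of Borel (1897) and covers their simulation design.

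**Proposition 1.** *Under Assumptions 1 and 2, $\Theta_I$ is a single point in either of the following cases.*

*(i) The coordinates of $\phi$ are polynomials or, more generally, entire functions.*

*(ii) The vector $(\beta_1^o,\dots,\beta_K^o)$ lies outside a Lebesgue null set determined by $\phi$ and $\Omega$.*

### 2.2 Sharpness

The asymptotic theory of Liu et al. uses three more conditions:

- **C1.** $\mathbb E_0e^{\beta^\top\phi}$ is finite near each $\beta_k$, $1\le k\le K$.
- **C2.** Their information matrix $W_*$ is nonsingular. Its quadratic form is written out in Appendix A.4.
- **C3.** The parameter is an interior point of the parameter space.

Call a parameter *regular* if it satisfies Assumptions 1–3 and C1–C3, with all $\pi_k>0$.

**Theorem 2.** *For each of the following bases and values of $J$, there is a data distribution whose identified set contains $J$ regular parameters with distinct values of $\pi_K$.*

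*(i) The softplus layer $\phi_j(x)=\log(1+e^{x-\log j})$, $1\le j\le q$, on $\Omega=(0,1)$, with*

$$
J=\binom{q+K}{q}-\binom{q+\lceil K/2\rceil-1}{q}-\binom{q+\lfloor K/2\rfloor-1}{q}. \tag{4}
$$

*For $q\ge2$ and $K\ge4$, one may instead take $J=\binom{q+K-4}{q}$.*

*(ii) A layer of $q$ ReLU units on the unit disc, with $J=\Pi(q,K)-K-1$ when $q\ge2$ and $K\ge3$, and with $J=2$ when $q\ge2$ and $K=2$.*

*Consequently, under Assumptions 1–3, the largest possible $|\Theta_I|$ equals $M(q,K)$ for $K\le2$, and is $(1-o(1))M(q,K)$ as $q+K\to\infty$.*

The value (4) is at least two whenever $q\ge2$. Assumptions 1–3 thus guarantee identifiability exactly when $q=1$. Within piecewise affine bases, they guarantee it exactly when $\min(q,K)=1$.

**Table 1.** Largest possible size of the identified set under Assumptions 1–3.

| $(q,K)$ | Polynomial bases | Piecewise affine bases | All locally Lipschitz bases |
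|---|---|---|---|
| $(6,1)$ | 1 | 1 | 6 |
| $(6,2)$ | 1 | 2 | 26 |
| $(6,3)$ | 1 | 4 or 5 | 76 to 81 |
| $(20,3)$ | 1 | 4 or 5 | 1749 to 1768 |

No estimator is consistent at two different parameters with the same data law. Hence Lemma 1 and Theorem 1(i) of Liu et al. need an additional hypothesis, such as one of those in Proposition 1.

Deleting the null set in Proposition 1(ii) does not restore uniform consistency. In these examples, the risk $\mathbb E(|\hat\pi_K-\pi_K|\wedge1)$ is continuous in the slopes for each $N$. Its supremum is therefore unchanged by the deletion.

## 3 Estimation without a Nonsingular Information Matrix

The integers in Lemma 1 also govern convergence rates. Let $\Theta$ be a compact set containing $\theta^o$, on which $\pi_K>0$ and the slopes are distinct.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\phi$ is bounded. Write $\Theta_I\cap\Theta=\{\theta_1,\dots,\theta_J\}$. There are positive integers $\mu_j$ with*

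$$
\mu_1+\dots+\mu_J\le M(q,K)
$$

*for which the following holds. For each $\delta\in(0,1)$ there is a confidence set $\hat\Theta$, constructed without knowledge of $J$ or the $\mu_j$, such that with probability at least $1-\delta$,*

$$
\{\theta_1,\dots,\theta_J\}\subset\hat\Theta\subset\bigcup_{j=1}^J\big\{\theta:\|\theta-\theta_j\|\le CN^{-1/(2\mu_j)}\big\}.
$$

*The constant $C$ may depend on $\delta$, $\Theta$, $\phi$ and the true distribution, but not on $N$.*

The number of candidates and the slowness of the rates thus share one budget. If there are $M$ candidates, each is located at the root-$N$ rate. If there is only one, the rate can be much slower.

**Theorem 4.** *Let $q\ge2$, $K\ge1$ and $\mu=q+K-1$. On $\Omega=(1,2)$, take*

$$
\phi(x)=(\log x,\ x,\ x^{K+1},\dots,x^{K+q-2})^\top,
$$

*where the last group of coordinates is empty if $q=2$. Every parameter satisfying Assumptions 1 and 2 is identifiable. Nevertheless, there are a fixed baseline, a parameter $\theta^o$ and parameters $\theta_N\to\theta^o$, all satisfying Assumptions 1–3, and a constant $a>0$, such that for large $N$,*

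$$
\inf_{\hat\pi_K}\ \max_{\theta\in\{\theta^o,\theta_N\}}P_\theta\big\{|\hat\pi_K-\pi_K|\ge aN^{-1/(2\mu)}\big\}\ge\frac14 .
$$

For $K=1$ we have $\mu=q=M(q,1)$. The upper bound also holds along the sequence $\theta_N$, as noted in Appendix A.6. The worst local rate in positive-unlabeled learning, under the hypotheses of Theorem 3, is therefore exactly $N^{-1/(2q)}$.

## 4 Empirical Likelihood Intervals and Classification

A likelihood ratio region might be expected to cope with ambiguity by containing all the candidates. It need not. Nonstandard limits at points with several preimages are known (Drton, 2009). Here irrelevant covariates make the region select essentially one candidate.

Let $K=1$. The empirical likelihood is $\prod_{i=1}^Nw_i\prod_{i\in\mathrm{test}}r_\theta(x_i)$, where $w_i\ge0$ and $\sum_iw_i=\sum_iw_ie_{\gamma_1}(x_i)=1$. Let $R_N(\tau)$ be twice the log ratio of its supremum to its supremum subject to $\pi_1=\tau$. Liu et al. use the region $\{\tau:R_N(\tau)\le z\}$, where $z$ is a $\chi_1^2$ quantile.

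Fix $J\ge2$ and any $0<\tau_0<\tau_1<\dots<\tau_J<1$. Under $f_0$, let $X=(U,Z)$ be uniform on $(0,1)\times(-1,1)^p$. Let the test density be $f_0r$, where

$$
r=1-\tau_0+\tau_0\frac{e^U}{e-1}.
$$

The basis consists of the $p$ coordinates of $Z$ and the $J$ softplus units $\log(1+e^{U-b_j})$, with $e^{b_j}=(e-1)(\tau_j-\tau_0)/\tau_0$.

**Theorem 5.** *In this example the following hold.*

*(i) The identified set consists of $J$ regular parameters, with novel proportions $\tau_1,\dots,\tau_J$.*

*(ii) For all $z,\varepsilon>0$ and every sufficiently large fixed $p$,*

$$
\sum_{j=1}^J\limsup_{N\to\infty}P\{R_N(\tau_j)\le z\}\le1+\varepsilon .
$$

*(iii) If $\tau_1=1-\tau_J=\varepsilon$, then for every $N$ and every learned classifier, the expected misclassification probability exceeds the Bayes error by at least $1/2-2\varepsilon$ at one of these parameters.*

By part (ii), the asymptotic coverage at some regular parameter is at most $(1+\varepsilon)/J$. This can be made arbitrarily small, so the chi-squared limit in Theorem 1(ii) of Liu et al. also needs an additional hypothesis.

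## 5 Discussion

Under Assumptions 1–3, the DRM reduces the novel class to a finite list whose maximal length depends strongly on the basis. Polynomials leave one candidate. ReLU embeddings leave a number bounded independently of their width. For fixed $K$, softplus embeddings can leave about $q^K/K!$.

Two gaps remain. For $K\ge3$, the bound $|E(V)|\le\binom{q+K}{K}$ is attained, but nonnegativity of the mixture weights excludes some candidates in our examples. We therefore obtain the maximum of $|\Theta_I|$ only asymptotically. For $q,K\ge2$, the worst rate index $\mu$ lies between $q+K-1$ and $M(q,K)$, and we have not determined it.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We use the following form of Bézout's theorem (Fulton, 1998, Section 12.3, applied to the Segre variety). For $q+K$ bilinear forms on complex $\mathbb P^q\times\mathbb P^K$, the multiplicities of the isolated common zeros sum to at most $\binom{q+K}{K}$. The zero set may have other components of positive dimension. The multiplicity of an isolated zero is the dimension of the ring of holomorphic germs modulo the equations.

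*Step 1: bilinear equations.* Let $V_{\mathbb C}$ be the complexification of $V$. For a smooth, compactly supported vector field $\psi$ on $\Omega$, define

$$
B_\psi(b_0,b;y)=\int\{b_0\nabla y-y\nabla(b^\top\phi)\}^\top\psi\,dx,\qquad (b_0,b)\in\mathbb C^{q+1},\ y\in V_{\mathbb C}.
$$

Work in the chart $b_0=1$, which is $\mathcal X=\mathbb C^q\times\mathbb P(V_{\mathbb C})$. Let $\mathcal Z\subset\mathcal X$ be the common zero set of all the $B_\psi$.

A point $(b,[y])$ lies in $\mathcal Z$ exactly when $\nabla(ye^{-b^\top\phi})=0$ almost everywhere. The function $ye^{-b^\top\phi}$ is locally Lipschitz and $\Omega$ is connected, so this means $y\propto e^{b^\top\phi}$. In particular, $b$ determines $[y]$, and each element of $E(V)$ gives a point of $\mathcal Z$.

*Step 2: $\mathcal Z$ is finite.* Otherwise some coordinate of $b$ takes infinitely many values on the algebraic set $\mathcal Z$. By Chevalley's theorem, it then takes all but finitely many complex values. We can therefore choose points $b^{(l)}$ with $\|\operatorname{Re}b^{(l)}\|\to\infty$ and $\operatorname{Re}b^{(l)}/\|\operatorname{Re}b^{(l)}\|\to v$.

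The function $v^\top\phi$ is continuous and nonconstant on a connected set. Choose $K+2$ points $x_i$ at which its values are distinct. The corresponding evaluations on $V$ satisfy a nontrivial linear relation, so

$$
\sum_ia_i\exp\{b^{(l)\top}\phi(x_i)\}=0\quad\text{for all }l.
$$

Among the terms with $a_i\ne0$, the one with the largest $v^\top\phi(x_i)$ eventually dominates the sum of the others in modulus. This is a contradiction.

*Step 3: counting.* Choose $\psi_1,\dots,\psi_{q+K}$ successively. At each stage, consider the positive-dimensional irreducible components of the common zero set in $\mathcal X$ of the forms already chosen. None lies in $\mathcal Z$. For each component, the fields $\psi$ whose form vanishes on it therefore make up a proper linear subspace.

Take the next field outside these finitely many subspaces. This lowers the dimension of every such component. After $q+K$ steps, the zero set in $\mathcal X$ is finite. Let $\mu(\beta)$ be the multiplicity of $(\beta,[e^{\beta^\top\phi}])$ in this system. Bézout's theorem gives (2).

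*Step 4: stability.* In a local algebra of dimension $\mu$, the $\mu$th power of the maximal ideal is zero. Hence each $(b_i-\beta_i^*)^{\mu(\beta^*)}$ is locally a holomorphic combination of the equations. For $(\beta,y)$ near $(\beta^*,e_{\gamma^*})$, this gives

$$
\|\beta-\beta^*\|^{\mu(\beta^*)}\le C\max_i|B_{\psi_i}(1,\beta;y)|.
$$

Since $\nabla e_\gamma=e_\gamma\nabla(\beta^\top\phi)$ almost everywhere, integration by parts yields

$$
B_\psi(1,\beta;y)=-\int(y-e_\gamma)\{\operatorname{div}\psi+\psi^\top\nabla(\beta^\top\phi)\}\,dx.
$$

This proves (3), with $\Omega_0$ the union of the supports of the $\psi_i$. ∎

### A.2 Proof of Theorem 1

Let $\theta\in\Theta_I$. By continuity, $r_\theta=r_{\theta^o}$ throughout $\Omega$, so $\beta_K\in E(V)$. The function $e_{\gamma_K}$ is outside the span of the known tilts, because $r_{\theta^o}$ is outside that span. Thus $\beta_K$ determines $\alpha_K$ by normalization, and then determines the weights by linear independence. The $K$ known slopes also lie in $E(V)$, so

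$$
|\Theta_I|\le|E(V)|-K.
$$

Part (i) follows from Lemma 1.

*Part (ii).* By analyticity, choose a point $x$ where $D\phi(x)$ has rank $\rho$ and $(\beta-\beta')^\top D\phi(x)\ne0$ for all distinct $\beta,\beta'\in E(V)$. Choose $w$ with $(\beta-\beta')^\top D\phi(x)w\ne0$ for all these pairs. There is a $(\rho-1)\times q$ matrix $A$ such that $AD\phi(x)$ has rank $\rho-1$ and annihilates $w$.

The implicit function theorem gives a smooth arc through $x$, tangent to $w$, along which $A\phi$ is constant. On this arc, $\phi$ spans an affine space of dimension at most $q-\rho+1$. The exponentials indexed by $E(V)$ remain pairwise nonproportional there, and span at most $K+1$ dimensions. Apply Lemma 1 on the arc, using coordinates for that affine space.

*Part (iii).* We prove the following claim by induction on $a$. If a finite set $E$ of slopes has affine dimension at most $a$, and its exponentials span at most $k+1$ dimensions, then $|E|\le\Pi(a,k)$. The claim is trivial for $|E|\le1$, which covers $a=0$.

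Take distinct $\beta,\beta'\in E$. The nonconstant locally Lipschitz function $(\beta-\beta')^\top\phi$ has nonzero gradient on some affine piece. That piece contains a segment on which $\phi=z+sv$ and $(\beta-\beta')^\top v\ne0$. Divide $E$ into $h\ge2$ groups according to the inner product with $v$.

Univariate exponentials with distinct rates are linearly independent. Restriction to the segment therefore has rank $h$ on the span of the exponentials, and its kernel has dimension at most $k+1-h$. Each group restricts to a single line, so it spans at most $k+2-h$ dimensions. Each group also has affine dimension at most $a-1$. Hence

$$
|E|\le h\,\Pi(a-1,k-h+1)\le\Pi(a,k).\qquad∎
$$

### A.3 Proof of Proposition 1

*Part (i).* Borel's theorem states that $e^{g_1},\dots,e^{g_h}$ are linearly independent if the $g_i$ are entire functions of one variable with nonconstant pairwise differences. Restrict any finite set of our exponentials to a generic line through $\Omega$. They are linearly independent, so the mixture representation is unique.

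*Part (ii).* We adapt the proof of the generalized trisecant lemma (see Chiantini and Ciliberto, 2002). Shrink $\Omega$ to a relatively compact connected open set on which $1,\phi_1,\dots,\phi_q$ remain independent. Put $g_\beta=e^{\beta^\top\phi}$. A common translation of the slopes preserves linear relations, so we may let $\beta_0$ vary too.

By Lemma 1 and Fubini's theorem, $g_{\beta_0},\dots,g_{\beta_K}$ are independent for almost every tuple. It remains to exclude, for almost every tuple, a relation

$$
g_{\beta'}=\sum_{k=0}^Ka_kg_{\beta_k},\qquad\beta'\notin\{\beta_0,\dots,\beta_K\}. \tag{5}
$$

The solutions of (5) form a relatively open subset of the zero set of the analytic function $\int(g_{\beta'}-\sum_ka_kg_{\beta_k})^2dx$. They are thus a countable union of manifolds. Suppose that their projection onto the tuples has positive measure. Sard's theorem then gives a smooth solution $(\beta',a)$ over an open set of tuples. After shrinking this set and relabeling, we may assume $a_0a_1\ne0$.

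Differentiate (5) in $\beta_0$ and $\beta_1$. All the functions $\phi_ig_{\beta_0}$ and $\phi_ig_{\beta_1}$ are seen to lie in

$$
H=\operatorname{span}\{g_{\beta_0},\dots,g_{\beta_K},\phi_1g_{\beta'},\dots,\phi_qg_{\beta'}\},\qquad\dim H\le q+K+1.
$$

Let $H_0$ be the span of the $\phi_ig_{\beta_0}$ and the $g_{\beta_k}$ with $k\ne1$. By Lemma 1, we can fix the slopes other than $\beta_1$ so that $\dim H_0=q+K$, and let $\beta_1$ range over a ball on which $g_{\beta_1}\notin H_0$.

Then $H=H_0+\mathbb Rg_{\beta_1}$. Modulo $H_0$, every partial derivative of $g_{\beta_1}$ in $\beta_1$ is proportional to $g_{\beta_1}$, so the class of $g_{\beta_1}$ stays on one line. A finite-dimensional space then contains infinitely many exponentials $g_{\beta_1}$, contradicting Lemma 1. ∎

### A.4 Proof of Theorem 2

We first give a criterion for C2.

**Lemma 2.** *Suppose that Assumptions 1–3 hold, $\phi$ is bounded, and*

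$$
(u^\top\phi)\,e_{\gamma_K}\in V\quad\text{only if }u=0. \tag{6}
$$

*Then $W_*$ is positive definite.*

*Proof.* Put $S_k=e_{\gamma_k}$, $Q=(S_1-1,\dots,S_K-1)^\top$, $B=r_\theta$ and $A=\sum_{k<K}c_kS_k+cB$. Consider directions $u_k$ for $\gamma_k$ and $v$ for $(\pi_1,\dots,\pi_K)$. Set $h_k=u_k^\top\phi_e$, $h_0=0$, $c_K=0$, and

$$
a=\sum_k(c_k+c\pi_k)S_kh_k,\qquad b=\sum_k\pi_kS_kh_k+Q^\top v,
$$

$$
\eta=(\mathbb E_0S_kh_k)_{k=1}^K,\qquad g=\mathbb E_0(aQ/A)-\eta .
$$

By Assumption 3, $W_{33}=\mathbb E_0(QQ^\top/A)$ is positive definite. The matrix $W_*$ in the Appendix of Liu et al. has quadratic form

$$
\mathbb E_0\Big\{\sum_{k<K}c_kS_kh_k^2+\frac{cb^2}{B}-\frac{a^2}{A}\Big\}-2cv^\top\eta+g^\top W_{33}^{-1}g .
$$

Since $g^\top W_{33}^{-1}g\ge-2cv^\top g-c^2v^\top W_{33}v$, this is at least

$$
\mathbb E_0\Big\{\sum_{k<K}c_kS_kh_k^2+\frac{cb^2}{B}-\frac{(\sum_{k<K}c_kS_kh_k+cb)^2}{A}\Big\}.
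$$

By Cauchy–Schwarz, the integrand is nonnegative and vanishes only where $h_0=\dots=h_{K-1}=b/B$. If the expectation is zero, then $u_k=0$ for $k<K$ and $\pi_KS_Kh_K+Q^\top v=0$. By (6), $h_K$ is constant. Independence of $S_0,\dots,S_K$ then gives $v=0$ and $h_K=0$. ∎

The next lemma turns linear relations into mixtures with positive weights.

**Lemma 3.** *Let $\Omega,\phi,V$ be as in Lemma 1, with $\Omega$ and $\phi$ bounded. Suppose that a linear functional $\lambda$ on $V$ vanishes on $K$ linearly independent exponentials $y_0,\dots,y_{K-1}$. Suppose also that it is positive on $J\ge1$ exponentials in $V$ with distinct slopes, each satisfying (6). Then some identified set contains $J$ regular parameters with distinct novel proportions.*

*Proof.* For a continuous density $\nu$ on $\Omega$, bounded above and away from zero, write $\nu(y)=\int y\nu\,dx$ and $\bar y=y/\nu(y)$. The $J$ functions $y/\lambda(y)$ are distinct. By avoiding finitely many hyperplanes, we can choose $\nu$ so that the numbers $\nu(y)/\lambda(y)$ are distinct.

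The functionals $\nu$ and $\lambda$ are not proportional, so some $w\in V$ has $\nu(w)=0$ and $\lambda(w)=1$. Take known densities $f_k=\bar y_k\nu$ and test density

$$
\Big(K^{-1}\sum_{k<K}\bar y_k+\varepsilon w\Big)\nu .
$$

For each of the $J$ candidates $y$, expand the bracket in the basis $\bar y_0,\dots,\bar y_{K-1},\bar y$. The coefficients sum to one. The first $K$ tend to $1/K$ as $\varepsilon\to0$, and the last equals $\varepsilon\nu(y)/\lambda(y)$. For small $\varepsilon>0$, all of them are positive, which gives C3. Boundedness gives C1, and Lemma 2 gives C2. ∎

*Softplus bases.* Put $t=1+e^x$, so that $e^{\phi_j}\propto t+j-1$. Let $V$ be the polynomials in $t$ of degree at most $K$. It contains the $\binom{q+K}{K}$ exponentials

$$
y_l=t^{l_1}(t+1)^{l_2}\cdots(t+q-1)^{l_q},\qquad l\in\mathbb Z_{\ge0}^q,\quad|l|=\sum_jl_j\le K.
$$

The derivative of $u^\top\phi$ in $t$ has residues $u_1,\dots,u_q$, whereas the derivative of a rational function has zero residues. Hence $u^\top\phi$ is rational in $t$ only if $u=0$. This proves both (6) and the independence of $1,\phi_1,\dots,\phi_q$.

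For (4), put $k=\lceil K/2\rceil$ and let $\lambda$ extract the coefficient of $t^k$. It vanishes on the other $K$ monomials, and $\lambda(y_l)>0$ exactly when $l_1\le k\le|l|$. There are $\binom{q+K-k-1}{q}$ indices with $l_1>k$ and $\binom{q+k-1}{q}$ with $|l|<k$. These two cases are disjoint, so Lemma 3 gives (4).

For the second count, define

$$
\lambda(t^{3i})=2^i,\qquad\lambda(t^{3i+1})=0,\qquad\lambda(t^{3i+2})=-2^i .
$$

This functional vanishes on $t^{3i+1}$, $t^{3i}(1+t)^2$ and $t^{3i+1}(1+t)^2$. These supply one exponential of each degree $1,\dots,K$, and hence $K$ independent known classes. Also,

$$
\lambda\{t^{3i+2}(1+t)^2\}=3\cdot2^i>0 .
$$

If $l_2\ge4$, then $y_l/(1+t)^2$ has nonnegative coefficients, including three consecutive positive ones. Therefore $\lambda(y_l)>0$. There are $\binom{q+K-4}{q}$ such indices.

*ReLU bases.* Take $\phi_j(x)=(w_j^\top x-b)_+$ on the unit disc, with distinct unit vectors $w_j$. Choose $b<1$ so close to one that the active regions are disjoint. Then

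$$
e^{l^\top\phi}=1+\sum_j(e^{l_j\phi_j}-1).
$$

Let $(k_j)$ attain $\Pi(q,K)$, so that $\sum_jk_j=K$. Let $V$ have the basis consisting of $1$ and the $K$ functions $e^{i\phi_j}$, $1\le i\le k_j$. It contains the $\Pi(q,K)$ exponentials with integer $0\le l_j\le k_j$. Restriction to the $j$th active region verifies (6), because $se^{l_js}$ is not a linear combination of exponentials in $s$.

Set $\lambda(1)=-1$ and $\lambda(e^{i\phi_j})=0$ for $i\ge1$. Then $\lambda(e^{l^\top\phi})=\#\{j:l_j\ne0\}-1$, which is positive for $\Pi(q,K)-K-1$ indices. For $K=2$, use instead $\lambda(1)=\lambda(e^{\phi_1})=0$ and $\lambda(e^{\phi_2})=1$. The two candidates are then $e^{\phi_2}$ and $e^{\phi_1+\phi_2}$.

*Asymptotic sharpness.* Formula (4) equals $M(q,K)$ if $K\le2$ or $q=1$. In general, each subtracted term in (4), divided by $\binom{q+K}{q}$, is at most

$$
\prod_{i=\lceil K/2\rceil}^K\frac{i}{q+i}\le(1+q/K)^{-\lfloor K/2\rfloor-1}\le\frac{2}{q+2}.
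$$

This handles $q\to\infty$, uniformly in $K$. If $q\ge2$ stays bounded and $K\to\infty$, then $\binom{q+K-4}{q}/\binom{q+K}{q}\to1$. ∎

### A.5 Proof of Theorem 3

Define

$$
\Delta(\theta)=\mathbb E_0|r_\theta-r_{\theta^o}|+\sum_{k=1}^{K-1}\mathbb E_0|e_{\gamma_k}-e_{\gamma_k^o}|.
$$

Its zeros in $\Theta$ are $\theta_1,\dots,\theta_J$. Indeed, at a zero, $\mathbb E_0r_\theta=1$ and $\pi_K>0$ force the novel density to integrate to one.

Let $\mu_j$ be the integer that Lemma 1 assigns to the novel slope of $\theta_j$. The known slopes contribute at least $K$ to (2), so $\sum_j\mu_j\le M(q,K)$.

Take $\theta$ near $\theta_j$. Boundedness of $\phi$ and independence of the coordinates of $\phi_e$ give $\|\gamma_k-\gamma_k^o\|\le C\Delta(\theta)$ for $k<K$. The function

$$
y=\pi_K^{-1}\Big(r_{\theta^o}-\sum_{k<K}\pi_ke_{\gamma_k^o}\Big)\in V
$$

is near the novel tilt of $\theta_j$. It satisfies $\mathbb E_0y=1$ and $\mathbb E_0|y-e_{\gamma_K}|\le C\Delta(\theta)$.

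Since $f_0$ is bounded below on $\Omega_0$, inequality (3) bounds the error in $\beta_K$ by $C\Delta(\theta)^{1/\mu_j}$. The inequality $|\mathbb E_0e_{\gamma_K}-1|\le C\Delta(\theta)$ gives the same bound for $\alpha_K$. Linear independence of the classes at $\theta_j$ then gives it for the weights. By compactness,

$$
\min_j\|\theta-\theta_j\|^{\mu_j}\le C\Delta(\theta)\qquad\text{for all }\theta\in\Theta. \tag{7}
$$

We now use the minimum distance method of Yatracos (1985). Let $\mathcal A$ consist of all sets $\{x:\sum_{i=1}^{2K+2}a_ie^{b_i^\top\phi(x)}>0\}$. Its VC dimension is bounded in terms of $q$ and $K$ (Karpinski and Macintyre, 1997). With hats denoting empirical measures, put

$$
D_N(\theta)=\sup_{A\in\mathcal A}|\hat P_{\rm te}(A)-\hat P_0(r_\theta1_A)|+\sum_{k=1}^{K-1}\sup_{A\in\mathcal A}|\hat P_k(A)-\hat P_0(e_{\gamma_k}1_A)|.
$$

The population version $D$ satisfies $\Delta/2\le D\le\Delta$.

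The function classes involved are products of VC indicators with bounded Lipschitz parametric classes. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives

$$
\mathbb E\sup_\Theta|D_N-D|\le C_0N^{-1/2}.
$$

Here $C_0$ depends only on $q$, $K$, $\Theta$, $\sup\|\phi\|$ and the sampling fractions.

Set $\hat\Theta=\{\theta\in\Theta:D_N(\theta)\le C_0/(\delta\sqrt N)\}$. By Markov's inequality, with probability at least $1-\delta$ this set contains every $\theta_j$, and all its elements satisfy $\Delta\le4C_0/(\delta\sqrt N)$. Now apply (7). ∎

### A.6 Proof of Theorem 4

Every tilt is proportional to $x^be^{Q(x)}$, where $Q$ is a polynomial with $Q(0)=0$. A linear relation on $(1,2)$ extends analytically to $(0,\infty)$. Distinct pairs $(b,Q)$ have strictly ordered growth at infinity, so no nontrivial relation exists. This proves identifiability and Assumption 3.

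Put $m_i=\int_1^2x^i\,dx$. Let $\theta^o$ have known classes $f_k=x^{k+1}/m_{k+1}$, a uniform novel class, and all weights equal to $w=1/(K+1)$.

Let $T(u)=\sum_{i=0}^Ku^i/i!$. Near zero, $\log T(u)=u+\sum_{i>K}d_iu^i$ for some coefficients $d_i$. Define

$$
Q(u)=u+\sum_{K<i<\mu}d_iu^i .
$$

Then $Q(sx)$ lies in the span of $\phi$, and $e^{Q(sx)}=T(sx)+O(s^\mu)$ uniformly on $(1,2)$.

Keep the known classes, take a novel density proportional to $e^{Q(sx)}$, and set

$$
\pi_k(s)=w\Big\{1-\frac{s^{k+1}m_{k+1}}{(k+1)!}\Big\}\quad(k<K),\qquad
\pi_K(s)=w\int_1^2T(sx)\,dx .
$$

For small $s>0$, these weights are positive and sum to one. The novel class contributes $wT(sx)+O(s^\mu)$ to the test density, and the changes in the known weights cancel the terms of $wT(sx)$ of degrees $1,\dots,K$. The test density therefore changes by $O(s^\mu)$, while $\pi_K(s)-w\ge wm_1s$.

The test density is bounded below, so the Kullback–Leibler divergence between the two data laws is $O(Ns^{2\mu})$. Take $s=\varepsilon N^{-1/(2\mu)}$, with $\varepsilon$ small enough that their total variation distance is at most $1/2$. Le Cam's two-point inequality proves the theorem. ∎

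This sequence has $\Delta(\theta_N)=O(N^{-1/2})$, and the constant $C_0$ in A.5 does not depend on the true parameter. Let $\Theta$ be a compact neighborhood of $\theta^o$. By the triangle inequality and (7), the upper rate of Theorem 3 then also holds under $\theta_N$.

### A.7 Proof of Theorem 5

*Part (i).* Put $y_j=r-1+\tau_j\propto1+e^{U-b_j}$. Then $r=(1-\tau_j)+\tau_j(y_j/\tau_j)$ is a DRM decomposition.

Conversely, suppose that $r-1+\tau$ is an exponential of the basis. Its coefficients on $Z$ must vanish. Its logarithmic derivative in $t=e^U$ has one pole, which must be one of the points $-e^{b_j}$. Hence $\tau=\tau_j$ for some $j\ge1$.

In (6), the coefficients on $Z$ vanish because $V=\operatorname{span}\{1,t\}$. The others vanish by the residue argument in A.4. All $J$ parameters are therefore regular.

*Part (ii).* We first pass to a binary likelihood, as is standard for case-control data (Prentice and Pyke, 1979). Let $G_i$ indicate membership in the test sample, put $\kappa=m/n$, and define

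$$
L(a,\xi)=\prod_i\frac{o(x_i)^{G_i}}{1+o(x_i)},\qquad o=a+e^{\xi^\top\phi_e},\quad a>0 .
$$

Take feasible empirical likelihood weights and set $o=\kappa r_\theta$. The numbers $(n/N)w_i\{1+o(x_i)\}$ sum to one. By the arithmetic–geometric mean inequality, the empirical likelihood is at most $n^{-n}m^{-m}L(a,\xi)$, with $a=\kappa(1-\pi_1)$.

Conversely, given $o$, multiply it by the positive constant that maximizes $L$. Then $\sum_i\{1+o(x_i)\}^{-1}=n$. The weights $w_i=1/[n\{1+o(x_i)\}]$ are feasible for $r_\theta=o/\kappa$, and they attain equality. Thus, with $a_j=\kappa(1-\tau_j)$,

$$
R_N(\tau_j)\ge2\Big\{\sup_{a,\xi}\log L(a,\xi)-\sup_\xi\log L(a_j,\xi)\Big\}. \tag{8}
$$

Let $\xi_j$ satisfy $a_j+e^{\xi_j^\top\phi_e}=\kappa r$. We claim that the second supremum in (8) localizes at $\xi_j$. Compactify the space of $\xi$ by adding its directions at infinity. Every nonzero $v$ has $v^\top\phi_e\ne0$ almost surely, so the odds extend almost surely continuously, with boundary values $a_j$ or $\infty$. The log likelihood summands are nonpositive, and their population criterion has the unique maximizer $\xi_j$. Wald's consistency argument (van der Vaart, 1998, Theorem 5.14) proves the claim.

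Put $\sigma=\kappa r/(1+\kappa r)$, and let $\bar P$ be the pooled covariate law. At $(a_j,\xi_j)$, the scores are $\sum_i\{G_i-\sigma(x_i)\}h(x_i)$, with $h$ in

$$
T_j=\operatorname{span}\{1/r,\ y_j\phi_e/r\}.
$$

They have mean zero. The limiting negative Hessian, divided by $N$, is the Gram matrix for

$$
\langle h,h'\rangle=\int hh'\sigma(1-\sigma)\,d\bar P .
$$

It is nonsingular by (6). The log likelihood summands have bounded derivatives near $(a_j,\xi_j)$, so the usual quadratic expansion applies. Twice the local gain in $\log L$ over its value at the true odds equals the squared length of the normalized score on $T_j$, up to $o_p(1)$.

The space $T_j$ is the orthogonal sum of a space of functions of $U$ and the $p$ lines spanned by $Z_ly_j/r$. In both samples, the $Z_l$ are centered, independent, and independent of $U$. The $J$ doubled gains therefore converge jointly to

$$
Q_j=Q_j'+\sum_{l=1}^p\zeta_{lj}^2 .
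$$

The law of $(Q_1',\dots,Q_J')$ does not depend on $p$. The vectors $(\zeta_{l1},\dots,\zeta_{lJ})$ are independent copies of a centered Gaussian vector with unit variances. Its correlations are the cosines of the angles between the functions $y_j/r$. These functions are pairwise nonproportional, so the correlations lie strictly between $-1$ and $1$.

For $i\ne j$, the variable $\zeta_{li}^2-\zeta_{lj}^2$ thus has mean zero and positive variance. By the central limit theorem, $P(|Q_i-Q_j|\le z)\to0$ as $p\to\infty$. Finally, (8) and the portmanteau theorem give

$$
\sum_j\limsup_NP\{R_N(\tau_j)\le z\}\le\sum_jP\big(Q_j\ge\max_iQ_i-z\big)\le1+\sum_{i<j}P(|Q_i-Q_j|\le z).
$$

*Part (iii).* Let $s$ be the probability that the learned classifier labels a fresh test observation as novel. It is the same under all $J$ parameters. Under the $j$th, the expected error is at least $|s-\tau_j|$. The errors under the first and last parameters therefore sum to at least $1-2\varepsilon$. Under each of these two, a constant classifier has error $\varepsilon$. One of the two excess errors is at least $1/2-2\varepsilon$. ∎

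## References

Ahmad, K. E. and Al-Hussaini, E. K. (1982). Remarks on the non-identifiability of mixtures of distributions. *Ann. Inst. Statist. Math.* 34.

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66.

Barndorff-Nielsen, O. (1965). Identifiability of mixtures of exponential families. *J. Math. Anal. Appl.* 12.

Bihan, F. and Sottile, F. (2007). New fewnomial upper bounds from Gale dual polynomial systems. *Moscow Math. J.* 7.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. *J. Mach. Learn. Res.* 11.

Bombieri, E., Mueller, J. and Zannier, U. (2001). Equations in one variable over function fields. *Acta Arith.* 99.

Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Math.* 20.

Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.

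Evertse, J.-H. and Zannier, U. (2008). Linear equations with unknowns from a multiplicative group in a function field. *Acta Arith.* 133.

Fulton, W. (1998). *Intersection Theory*, 2nd ed. Springer.

Garg, S., Balakrishnan, S. and Lipton, Z. C. (2022). Domain adaptation under open set label shift. *NeurIPS*.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.

*Identifiable learning from positive and unlabeled data via a block additive density ratio model.* arXiv:2612.47769.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.

Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Liu, S., Liu, Y., Tian, Q., Li, P. and Qin, J. (2025). Semiparametric learning from open-set label shift data. arXiv:2509.14522.

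Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.

Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. *Ann. Statist.* 27.

Shapiro, B. and Shapiro, M. (2009). On eigenvalues of rectangular matrices. *Proc. Steklov Inst. Math.* 267.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhang, Q., Tian, Q. and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.
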